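# A SHARP OVERLAP THRESHOLD FOR THE SPECTRAL GAP OF ALIGNMENT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alignment matrix glues together coordinates computed on overlapping sections of a $d$-dimensional data set. The gluing is unique when the sections are affinely rigid, and the precision needed to compute it is set by the spectral gap. We determine how many points the sections must share for rigidity to survive in finite precision. Suppose that there are at most $n$ points and $n$ sections, that the points carry small independent perturbations of size $\sigma$, and that any two complementary groups of sections have at least $\kappa$ points in common. For $\kappa=2d+1$ the gap can vanish. For $\kappa=2d+2$ the sections are almost surely rigid, but we show that the gap can be as small as $\sigma^{\Omega(n)}$. For $\kappa\ge 2d+3$ we prove that the gap is at least $(\sigma/n)^{O(\log n/\log\kappa)}$ with high probability, and that this exponent has the optimal order. The bound holds for every pattern of overlaps, including nearest neighbor sections selected from the perturbed data.

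## 1. Introduction.

Suppose that data points $x_p=\psi(\tau_p)$, $p=1,\dots,N$, lie on a manifold with unknown parameter vectors $\tau_p\in\mathbb R^d$. Local tangent space alignment (LTSA) [16] covers the data by overlapping *sections*, estimates the parameters of each section up to an affine map, and reads global parameters off the null space of an *alignment matrix* $\Phi$. Zha and Zhang [15] showed that, with exact local coordinates, this null space is correct precisely when the sections are *affinely rigid*. Its sensitivity to error is governed by the spectral gap of $\Phi$: one needs to know $\Phi$ to about $\log(1/\mathrm{gap})$ digits.

Zha and Zhang also found a necessary condition for rigidity. However the sections are split into two groups, the groups must share $d+1$ affinely independent points [15, Theorem 5.6]. This suggests measuring a collection of sections by the least number $\kappa$ of points shared across such a split. No value of $\kappa$ helps if the shared points lie in a hyperplane, but a small random perturbation removes coincidences of this kind.

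For generic points, rigidity depends only on the pattern of overlaps [3], and it is characterized by Whiteley's counting theorem [13] (see also [2]). That theorem implies that $\kappa\ge2d+2$ is sufficient, but it gives no estimate of the gap. The gap is bounded for two sections in [15], and further deterministic bounds in terms of the geometry of the overlaps are given in [7, 14]. For bar frameworks, the largest gap over all placements of the points is studied in [4, 6], and null spaces at random placements in [9]. To our knowledge, the relation between $\kappa$ and the gap at a typical placement has not been considered.

We address two questions, in the spirit of smoothed analysis [11]: 1) does the overlap that guarantees rigidity also guarantee a usable gap, and 2) if not, how much more is needed? The first answer is no, and the second is exactly one more point. For at most $n$ points and sections, and perturbations of size $\sigma\le n^{-2}$, the worst case is as follows.

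| Overlap | Median of $\log(1/\mathrm{gap})$ |
|---|---|
| $\kappa=2d+1$ | $\infty$ |
| $\kappa=2d+2$ | $\Theta\big(n\log(1/\sigma)\big)$ |
| $2d+3\le\kappa\le n/3$ | $\Theta\Big(\dfrac{\log n}{\log\kappa}\log(1/\sigma)\Big)$ |

Section 2 sets up the model, and section 3 constructs the worst cases. Section 4 is the combinatorial core: with $2d+3$ shared points, some group of sections stays rigid after losing a number of points proportional to its size. In section 5 we show that such a group contains two sections that are well aligned with each other. In section 6 we merge well aligned sections repeatedly and obtain the main result, Theorem 6.2.

NOTATION. Throughout, $d\ge1$ is fixed and $r=d+1$. The letters $C$ and $c$ denote positive constants that depend only on $d$, as do all implied constants. We write $T=[\tau_1,\dots,\tau_N]$ and $a_p=[1,\tau_p^T]^T$, and $e$ is the vector of all ones. A vector $w\in\mathbb R^r$ is identified with the affine function $\tau\mapsto[1,\tau^T]w$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed in nondecreasing order.

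## 2. Alignment Matrices of Perturbed Points.

We assume that $\tau_p\in[0,1]^d$, so that $\|a_p\|_2^2\le r$. A *collection* $\mathcal I=\{I_1,\dots,I_s\}$ consists of $s\ge2$ index sets, the sections, with union $\{1,\dots,N\}$. It has *size at most $n$* if $N,s\le n$. Its alignment matrix is the symmetric matrix defined by

$$u^T\Phi u=\sum_{i=1}^s\ \min_{w_i\in\mathbb R^r}\ \sum_{p\in I_i}(u_p-a_p^Tw_i)^2. \tag{2.1}$$

This is the exact alignment matrix of [15], a sum of one orthogonal projection for each section. It annihilates the $r$ columns of $[e,T^T]$, and we put

$$\operatorname{gap}(\Phi)=\lambda_{r+1}(\Phi).$$

Following [15], a *certificate* is a tuple $(w_1,\dots,w_s)$ with $a_p^Tw_i=a_p^Tw_j$ whenever $p\in I_i\cap I_j$. It is *trivial* if all the $w_i$ are equal, and the collection is affinely rigid if it has no other certificates. Each certificate defines a null vector of $\Phi$. This correspondence is a linear bijection when every section affinely spans $\mathbb R^d$.

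DEFINITION 2.1. *The overlap number of $\mathcal I$ is*

$$\kappa(\mathcal I)=\min_{\emptyset\ne A\subsetneq\{1,\dots,s\}}\ \Big|\Big(\bigcup_{i\in A}I_i\Big)\cap\Big(\bigcup_{i\notin A}I_i\Big)\Big|.$$

We describe the perturbations by a bound on their densities, as in [1].

DEFINITION 2.2. *Let $0<\sigma\le1$. A random $T$ is $\sigma$-spread if its columns are independent and each has a density on $[0,1]^d$ bounded by $\sigma^{-d}$.*

For instance, each $\tau_p$ may be uniform in its own arbitrarily placed cube of side $\sigma$. The case $\sigma=1$ is a uniform sample. Since sections are usually chosen after the data have been seen, we allow them to depend on $T$.

DEFINITION 2.3. *A selection rule of complexity $H$ is a Borel map $T\mapsto\mathcal I(T)$ on $[0,1]^{dN}$ that takes at most $H$ values on each line parallel to a coordinate axis.*

A fixed collection has $H=1$. Nearest neighbor sections are treated in section 6.2.

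## 3. Three Illustrative Examples.

Each example comes from a multigraph without loops. There is one section for each vertex, and one point for each edge, which belongs to the sections at its two ends. Each section also has $r$ *private* points that belong to no other section. The overlap number is then the edge connectivity of the multigraph. The *cut* of a vertex set $U$ is the set of edges with exactly one end in $U$.

EXAMPLE 1 ($\kappa=2d+1$). Take a cycle of even length $s>2r$, repeat each edge $d$ times, and join each pair of opposite vertices by one edge. The cut of an arc has at least $2d+1$ edges, with equality for a single vertex. Every other nonempty cut has at least $4d$ edges. Hence $\kappa=2d+1$. Certificates are defined by $rs-s/2$ equations in $rs$ unknowns, so they form a space of dimension greater than $r$. Thus $\operatorname{gap}(\Phi)=0$ for almost every $T$.

The other two examples are rigid, and we need a way to produce approximate certificates. Distinguish a vertex $o$, and color the edges with the colors $0,\dots,d$. Give each section one private point of each color. Let $v_0=0$, and let $v_1,\dots,v_d$ be the standard basis of $\mathbb R^d$. Call $T$ *$\sigma$-clustered* if every point of color $\ell$ lies in the cube of side $\sigma$ at the corner $v_\ell$ of $[0,1]^d$.

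LEMMA 3.1. *Suppose that edge sets $E_0,\dots,E_J$ and a number $\Delta\ge1$ satisfy the following conditions.*

1) *Some vertex $v\ne o$ has at most $\Delta$ edges, all in $E_0$ and none of color $1$.*
2) *For each $j<J$ and $f\in E_j$ there is a vertex set $U_f$, not containing $o$, whose cut has at most $\Delta$ edges, lies in $E_{j+1}$, and contains $f$ but no other edge of the color of $f$.*

*If $\Delta d\sigma\le1/8$, then $\operatorname{gap}(\Phi)\le20(\Delta d\sigma)^{2J+2}$ for every $\sigma$-clustered $T$.*

*Proof.* Let $b_0,\dots,b_d$ be the barycentric coordinate functions of $v_0,\dots,v_d$. At a point $\tau$ of color $\ell$, each difference $|b_{\ell'}(\tau)-b_{\ell'}(v_\ell)|$ is at most $d\sigma$, and the sum of these differences is at most $2d\sigma\le1/4$.

Orient the edges arbitrarily. An assignment of affine functions to the vertices has a *mismatch vector*, whose entry at an edge is the difference of the two end functions at the point of that edge. Let $W(U,\ell)$ assign $b_\ell$ to the vertices of $U$ and zero to the others. Put $\delta=\Delta d\sigma$.

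The mismatch of $W(\{v\},1)$ is supported on $E_0$ and has $1$-norm at most $\delta$. If $j<J$ and $f\in E_j$ has color $\ell$, the mismatch of $W(U_f,\ell)$ is a signed unit vector at $f$ plus a vector of $1$-norm at most $\delta$ supported on $E_{j+1}$. By adding multiples of these assignments, we can therefore replace any mismatch supported on $E_j$ by one supported on $E_{j+1}$, while multiplying its $1$-norm by at most $\delta$.

Start from $W(\{v\},1)$ and do this $J$ times. The final mismatch has $1$-norm at most $\delta^{J+1}$. The absolute values of the coefficients used sum to at most $\delta+\delta^2+\cdots\le1/7$. Define $u_p$ by evaluating at $\tau_p$ the function of one section containing $p$. By (2.1), $u^T\Phi u\le\delta^{2J+2}$.

The vector $u$ vanishes at the private points of $o$. At the private point $p$ of $v$ with color $1$,

$$u_p\ge(1-d\sigma)-(1+d\sigma)/7\ge1/2.$$

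The matrix of barycentric coordinates of the private points of $o$ differs from the identity by at most $1/4$ in the $1$-norm. These points are thus affinely independent, and $\tau_p$ is an affine combination of them with coefficients of $1$-norm at most $(5/4)/(3/4)<2$. This relation gives a vector $y$ orthogonal to $[e,T^T]$ with $\|y\|_2^2\le5$ and $y^Tu\ge1/2$. Hence the component of $u$ orthogonal to $[e,T^T]$ has squared norm at least $1/20$. Its Rayleigh quotient gives the bound. □

EXAMPLE 2 ($\kappa=2d+2$). Start with vertices $(t,\ell)$, where $t=0,1,2,\dots$ is the *level* and $0\le\ell\le d$. The edges of color $\ell$ are

- the *spine edges* joining $(t,\ell)$ to $(t+1,\ell)$, for $t\ge0$;
- the *legs* joining $(t,\ell')$ to $(\max\{t-3,0\},\ell)$, for $t\ge1$ and $\ell'\ne\ell$.

Each color class is a forest. Vertices of positive level have degree $2r$, and those of level zero have degree $3r-2\ge2r$. Identify all vertices of level greater than $6J+3$ to a single vertex $o$, and discard the loops. A nonempty set $U$ not containing $o$ spans at most $r(|U|-1)$ edges. Its cut therefore has at least $2r|U|-2r(|U|-1)=2r$ edges, and so $\kappa=2r$. The collection has size at most $30r^2(J+1)$.

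Let $E_j$ consist of the edges with both ends at level at most $6j+3$. Take $v=(0,0)$, whose edges all lie in $E_0$ and have color $0$. For the leg $f$ of color $\ell$ at $(t,\ell')$, where $\ell'\ne\ell$, take $U_f=\{(t,\ell')\}$. For the spine edge $f$ from $(t,\ell)$ to $(t+1,\ell)$, take

$$U_f=\{(t',\ell):t'\le t\}\ \cup\ \{(t',\ell'):\ell'\ne\ell,\ t'\le t+3\}.$$

In both cases $f$ is the only edge of its color in the cut. In the second case, the outer end of every cut edge has level between $t+1$ and $t+6$. Thus Lemma 3.1 applies with $\Delta=18r^2$, and for small $\sigma$,

$$\operatorname{gap}(\Phi)\le20\,(18r^2d\sigma)^{2J+2}. \tag{3.1}$$

The approximate certificate decays exponentially along the chain. It is an analogue of the boundary modes of isostatic lattices described by Kane and Lubensky [5].

EXAMPLE 3 ($\kappa\ge2d+3$). Take the complete rooted tree of depth $L\ge1$ in which each nonleaf has $\kappa$ children, and identify its leaves to $o$. Every other vertex has $\kappa$ edge-disjoint paths to $o$, and the root has degree $\kappa$. The overlap number is therefore $\kappa$, and the size is at most $3\kappa^L$.

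Color the edges between depths $j$ and $j+1$ by $j\bmod2$, and let $E_j$ contain all edges down to depth $j+1$. Let $v$ be the root, and let $U_f$ consist of the lower end of $f$. If $(\kappa+1)d\sigma\le1/8$, Lemma 3.1 with $J=L-1$ gives

$$\operatorname{gap}(\Phi)\le20\,\big((\kappa+1)d\sigma\big)^{2L}. \tag{3.2}$$

Now take $J+1=\lfloor n/(30r^2)\rfloor$ in (3.1) and $L=\lfloor\log(n/3)/\log\kappa\rfloor$ in (3.2). For small $\sigma$, the right side of (3.1) is at most $\sigma^{J+1}$. For $\sigma\le n^{-2}$ and large $n$, the right side of (3.2) is at most $20(d^2\sigma)^L\le\sigma^{L/2}$. Drawing each point uniformly from its corner cube, we obtain the following result.

THEOREM 3.2. *There are $c,\sigma_0>0$, depending only on $d$, such that for all sufficiently large $n$ each of the following holds with probability one for some fixed collection of size at most $n$ and some $\sigma$-spread $T$.*

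1) *Given $\sigma\le\sigma_0$: the overlap number is $2d+2$, and $\operatorname{gap}(\Phi)\le\sigma^{cn}$.*
2) *Given $\sigma\le n^{-2}$ and $2d+3\le\kappa\le n/3$: the overlap number is $\kappa$, and $\operatorname{gap}(\Phi)\le\sigma^{c\log n/\log\kappa}$.*

The rest of the paper shows that these are the worst cases.

## 4. Rigid Families with Spare Points.

We shall merge sections and delete points from them, so we work with arbitrary *families*, that is, finite indexed lists of subsets of $\{1,\dots,N\}$. Certificates are defined as before. A point is *shared* in a family if it belongs to at least two members. We write $\mathcal F-X$ for the family obtained by deleting the points of $X$ from every member.

A family is called *rigid* if it has only trivial certificates when the entries of $T$ are indeterminates. Equivalently, it has only trivial certificates for almost every $T$. A family with one member is rigid, and if $\mathcal F-X$ is rigid then so is $\mathcal F$.

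### 4.1. Counting constraints.

The *excess* of $\mathcal F$ is

$$\operatorname{ex}(\mathcal F)=\sum_{F\in\mathcal F}|F|-\Big|\bigcup_{F\in\mathcal F}F\Big|.$$

A point in $\mu\ge2$ members contributes $\mu-1\ge\mu/2$. So a family of $q$ members, each with at least $k$ shared points, has excess at least $kq/2$.

The next lemma is a form of Whiteley's theorem [13]. We include a proof for completeness.

LEMMA 4.1. *A family with $q\ge2$ members and excess at least $r(q-1)$ has a rigid subfamily with at least two members.*

*Proof.* We work over the field of rational functions of $T$. First suppose that a family with $q\ge2$ members has a certificate whose vectors $w_F$ are pairwise distinct. We claim that its excess is less than $r(q-1)$.

Consider the equations $u_p=a_p^Tw_F$, for $p\in F$, in the unknowns $u$ and $w$. A linear dependence among them is an array $(\omega_{pF})$ with

$$\sum_{F\ni p}\omega_{pF}=0\quad\text{for all }p,\qquad\sum_{p\in F}\omega_{pF}\,a_p=0\quad\text{for all }F.$$

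Let $g_F$ be the gradient of the affine function $w_F$ in the given certificate. Differentiate the identities $u_p=a_p^Tw_F$ with respect to each coordinate of a point $\tau_y$, multiply by $\omega_{pF}$, and sum. The derivatives of $u$ and $w$ drop out, leaving $\sum_{F\ni y}\omega_{yF}\,g_F=0$.

Thus multiplying each $\omega_{pF}$ by a fixed coordinate of $g_F$ gives another dependence. By iteration, so does multiplying by any polynomial in $g_F$. The members containing a given point have distinct gradients, so a suitable polynomial vanishes at all but any chosen one of them. Hence $\omega=0$. The solution space therefore has dimension $rq-\operatorname{ex}(\mathcal F)$. This dimension exceeds $r$, which proves the claim.

Now take a minimal subfamily satisfying the hypothesis of the lemma, with $q$ members. If it had a nontrivial certificate, we could group its members by the value of $w_F$ into $j\ge2$ classes, of sizes $q_1,\dots,q_j$. By minimality, class $i$ has excess at most $r(q_i-1)$. By the claim, the family of the $j$ unions of classes has excess less than $r(j-1)$. These excesses add up to the excess of the subfamily, which is then less than $r(q-1)$, a contradiction. □

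Two rigid subfamilies with a common member have a rigid union. The maximal rigid subfamilies therefore partition $\mathcal F$. We call them *components* and denote their number by $\nu(\mathcal F)$. Let $\widehat{\mathcal F}$ be the family obtained by merging each component into one member. By maximality it has no rigid subfamily with two or more members, so Lemma 4.1 gives

$$\operatorname{ex}(\widehat{\mathcal F})<r\,\nu(\mathcal F). \tag{4.1}$$

COROLLARY 4.2. *A collection with $\kappa\ge2r$ is rigid.*

*Proof.* If there were $\nu\ge2$ components, each merged component would have at least $2r$ shared points. The merged family would have excess at least $r\nu$, contrary to (4.1). □

This is the same count that deduces the existence of $r$ disjoint spanning trees in a $2r$-edge-connected graph from the theorem of Nash-Williams and Tutte [8, 12].

### 4.2. Existence of braces.

Fix the constants

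$$k=2r+1,\qquad\alpha=\frac1{4k^2(k+1)},\qquad K=\frac{120\,rk^3}{\alpha}.$$

DEFINITION 4.3. *A brace in $\mathcal F$ is a pair $(\mathcal R,X)$, where $\mathcal R$ is a subfamily with at least two members and $X$ is a set of points shared in $\mathcal R$, such that $\mathcal R-X$ is rigid and $|\mathcal R|\le K(|X|+1)$.*

Deleting a point removes one constraint for each additional member containing it. A surplus of constraints therefore does not by itself provide points that can be deleted, and the following theorem needs a finer count.

THEOREM 4.4. *Suppose that $\mathcal F$ consists of $g\ge1$ members with at least $2r+1$ shared points each, and at most $g/K$ further members. Then $\mathcal F$ contains a brace.*

*Proof.* A rigid subfamily with between $2$ and $K$ members is a brace with $X=\emptyset$, so assume that there is none. Call the first $g$ members *good*. Let each good member *select* $k$ of its shared points, and let $V$ be the set of selected points.

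We may assume that $|V|\ge g$. Otherwise replace $\mathcal F$ by a minimal nonempty set of good members that select no more points than their number. Removing any one member from this set leaves at least as many selected points as the set had members. Hence, in the new family, $|V|=g$ and every point of $V$ is selected at least twice. In particular all its members are still good.

*Step 1: a sparse set of points.* Call two good members *linked* if both select a point that no third member selects. Each member is linked to at most $k$ others.

There are $kg\le k|V|$ selections in all, so at least $g/2$ points of $V$ are selected by at most $2k$ members. For such a point, the members that select it and the members linked to them select at most $2k^2(k+1)$ points altogether. A greedy choice thus gives a set $X\subseteq V$ with $|X|\ge\alpha g$ such that

- each point of $X$ is selected by at most $2k$ members;
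- each member selects at most one point of $X$;
- linked members never select different points of $X$.

*Step 2: deleting $X$ leaves few components.* Let $\mathcal S$ be the set of good members that form a component of $\mathcal F-X$ on their own, and let $b$ be the number of other components. Each of the latter is a single member that is not good, or has more than $K$ members. Since $|\mathcal F|\le2g$, we have $b\le3g/K$.

Consider a point $y\notin X$ selected by $j_y\ge1$ members of $\mathcal S$, and let $\mu_y$ be the number of components containing it. Since $y$ is shared, $\mu_y\ge\max\{2,j_y\}$. Call $y$ *plain* if $j_y=\mu_y=2$. A plain point lies in exactly two members, which belong to $\mathcal S$ and are linked, and it satisfies $\mu_y-1=j_y/2$. In every other case $\mu_y-1\ge2j_y/3$.

Let $s_0$ be the number of members of $\mathcal S$ that select no point of $X$. There are $2r|\mathcal S|+s_0$ pairs $(F,y)$ in which $F\in\mathcal S$ selects $y\notin X$. Let $z$ be the number of these pairs in which $y$ is not plain. Applying (4.1) to $\mathcal F-X$ gives

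$$r(|\mathcal S|+b)>\tfrac12\big(2r|\mathcal S|+s_0\big)+\tfrac16z,$$

and so $s_0+z\le6rb$.

For $p\in X$, let $\mathcal S_p$ be the set of members of $\mathcal S$ that select $p$. Suppose that $\mathcal S_p\ne\emptyset$. We claim that one of its members selects a point outside $X$ that is not plain, or is linked to one of the $s_0$ members above. If not, the other $2r$ points selected by any member of $\mathcal S_p$ are plain, and by Step 1 each is shared with another member of $\mathcal S_p$. Then $|\mathcal S_p|\ge2$ and $\operatorname{ex}(\mathcal S_p-X)\ge r|\mathcal S_p|$. By Lemma 4.1, two members of $\mathcal S$ lie in the same component, which is impossible.

The sets $\mathcal S_p$ are disjoint, so at most $z+ks_0$ of them are nonempty. Therefore

$$|\mathcal S|\le s_0+2k(z+ks_0)\le3k^2(s_0+z)\le9k^3b.$$

It follows that $\nu(\mathcal F-X)\le10k^3b\le30k^3g/K$. By the choice of $K$,

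$$|X|-2r\,\nu(\mathcal F-X)\ge\alpha g/2. \tag{4.2}$$

*Step 3: restoring some points.* Choose $Y\subseteq X$ to maximize $|Y|-2r\,\nu(\mathcal F-Y)$, and put $\nu=\nu(\mathcal F-Y)$. Call a point of $Y$ *inner* if all members of $\mathcal F$ containing it belong to one component of $\mathcal F-Y$.

We claim that fewer than $r\nu$ points of $Y$ are not inner. Otherwise assign each such point to two components that have members containing it. This defines an auxiliary family with $\nu\ge2$ members and excess at least $r\nu$. By Lemma 4.1 it has a rigid subfamily with $j\ge2$ members. Each point gives one equation, so some $r(j-1)$ of the points already make this subfamily rigid. Removing these points from $Y$ lowers $|Y|$ by $r(j-1)$ and lowers $\nu$ by at least $j-1$, contrary to maximality.

By (4.2), there are thus at least $|Y|-r\nu\ge\alpha g/2\ge\alpha|\mathcal F|/4$ inner points. Some component $\mathcal R$ has at least $\alpha|\mathcal R|/4$ of them. These points are shared in $\mathcal R$, so $|\mathcal R|\ge2$, and $\mathcal R$ is rigid without them. Since $K\ge4/\alpha$, we have found a brace. □

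## 5. The Conditioning of a Brace.

The braces that we shall use depend on $T$, and there may be exponentially many candidates. We avoid a union bound over all of them by observing that only a few occur when a single coordinate of $T$ varies.

### 5.1. Polynomials that depend on the data.

A polynomial $P$ in the entries of $T$ is *$\beta$-regular at $T$* if

$$|\partial_xP(T)|\le\beta\,|P(T)|$$

for each of the $dN$ coordinates $x$. A list of polynomials is $\beta$-regular if all its entries are. The next lemma rests on the classical estimate for the logarithmic derivative of a polynomial.

LEMMA 5.1. *Let a Borel map with finitely many values assign to each $T$ a list of at most $m$ polynomials of degree at most $D$. Suppose that at most $H'$ lists occur on each line parallel to a coordinate axis. If $T$ is $\sigma$-spread, its list is $\beta$-regular at $T$ except with probability at most $2dNH'mD^2/(\sigma^d\beta)$.*

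*Proof.* Fix a coordinate $x$ of $\tau_p$ and a line in that direction. At most $H'm$ polynomials occur on the line. If $P$ is constant on the line, the required inequality holds there. Otherwise $\partial_xP/P=\sum_i(x-\zeta_i)^{-1}$, where the $\zeta_i$ are the at most $D$ complex roots of the restriction. The inequality can then fail only within distance $D/\beta$ of the real part of a root.

The failures on the line thus have measure at most $2H'mD^2/\beta$. By Fubini's theorem, for any fixed values of the other points, the set of $\tau_p$ causing a failure in direction $x$ has at most this volume. Multiply by $\sigma^{-d}$ and sum over $x$. □

### 5.2. A well aligned pair.

For a family $\mathcal F$ with $q\ge2$ members and a tuple $w=(w_F)$, put

$$Q_{\mathcal F}(w)=\sum_{\{F,F'\}}\ \sum_{p\in F\cap F'}\big(a_p^T(w_F-w_{F'})\big)^2.$$

This form is unchanged when a common vector is added to all the $w_F$. Let $M_{\mathcal F}$ be its matrix after the first $w_F$ has been set to zero. It has order $r(q-1)$, and its entries are integer polynomials in $T$ of degree at most two. The family is rigid exactly when $\det M_{\mathcal F}$ is not the zero polynomial.

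In this subsection $q,N\le n$ and $\beta\ge9r^2n^5$. In particular, every eigenvalue of $M_{\mathcal F}$ is at most $\operatorname{tr}M_{\mathcal F}\le rn^3\le\beta$.

LEMMA 5.2. *For each rigid family $\mathcal R$ with $q\ge2$ members there is a list of at most $2rn$ polynomials, of degree at most $2rn$, with the following property. Wherever the list is $\beta$-regular, $\det M_{\mathcal R}\ge\beta^{-2rq}$ and*

$$\|w_F-w_{F'}\|_2^2\le\beta^{3rq}\,Q_{\mathcal R}(w)\qquad\text{for all }F,F'\in\mathcal R\text{ and all }w.$$

*Proof.* The polynomial $P_0=\det M_{\mathcal R}$ has degree $D\le2r(q-1)$. Differentiate it successively with respect to the variables of one of its monomials of degree $D$. This gives polynomials $P_0,\dots,P_D$, the last of which is a nonzero integer. If $P_0,\dots,P_{D-1}$ are $\beta$-regular, then $1\le\beta^D|P_0|$.

The bound on the eigenvalues now gives $\lambda_1(M_{\mathcal R})\ge\beta^{-3r(q-1)}$. The second assertion follows from $\|w_F-w_{F'}\|_2^2\le2\|w\|_2^2$. □

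The loss in Lemma 5.2 is exponential in $q$. In a brace it can be divided among the spare points.

LEMMA 5.3. *For each brace $(\mathcal R,X)$ there is a list of at most $3rn$ polynomials, of degree at most $2rn$, with the following property. Wherever the list is $\beta$-regular, some two members $F,F'$ of $\mathcal R$ with a common point satisfy*

$$\|w_F-w_{F'}\|_2^2\le\beta^{6rK+3}\,Q_{\mathcal R}(w)\qquad\text{for all }w.$$

*Proof.* Let $q=|\mathcal R|$ and $X=\{p_1,\dots,p_h\}$. Begin with the list of Lemma 5.2 for $\mathcal R-X$. If $h=0$, then $q\le K$ and that lemma suffices, since a rigid family with $q\ge2$ has two members with a common point. Assume that $h\ge1$, so that $q\le2Kh$.

Choose two members $F_j,F_j'$ containing $p_j$, and define $Z_j$ by $Z_j^Tw=w_{F_j}-w_{F_j'}$. Put

$$M_0=M_{\mathcal R-X},\qquad M_j=M_{j-1}+Z_ja_{p_j}a_{p_j}^TZ_j^T.$$

Then $M_0\preceq\cdots\preceq M_h\preceq M_{\mathcal R}$. Add to the list each polynomial $P_j=\det M_j-\det M_{j-1}$, together with its $d$ first derivatives in the coordinates of $\tau_{p_j}$.

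Suppose that the list is $\beta$-regular. Then $M_0$ is positive definite, and we can set

$$G_j=Z_j^TM_{j-1}^{-1}Z_j,\qquad\rho_j=a_{p_j}^TG_ja_{p_j}.$$

Since $\det M_j=(1+\rho_j)\det M_{j-1}$,

$$\prod_{j=1}^h(1+\rho_j)=\frac{\det M_h}{\det M_0}\le\beta^{3rq}\le\beta^{6rKh}.$$

Fix $j$ with $\rho_j\le\beta^{6rK}$, and index the rows and columns of $G=G_j$ by $0,\dots,d$.

We have $P_j=(\det M_{j-1})\,a_{p_j}^TGa_{p_j}$, and neither $M_{j-1}$ nor $G$ depends on $\tau_{p_j}$. Applying regularity twice in the $\ell$-th coordinate of $\tau_{p_j}$ therefore gives $2G_{\ell\ell}\le\beta^2\rho_j$ for $1\le\ell\le d$. The triangle inequality for the seminorm defined by $G$ gives

$$G_{00}^{1/2}\le\rho_j^{1/2}+\sum_{\ell=1}^dG_{\ell\ell}^{1/2}\le r\beta\rho_j^{1/2}.$$

Hence $\operatorname{tr}G\le(r^2+d)\beta^2\rho_j\le\beta^{6rK+3}$. Finally,

$$\|Z_j^Tw\|_2^2\le(\operatorname{tr}G)\,w^TM_{j-1}w\le(\operatorname{tr}G)\,Q_{\mathcal R}(w).\qquad\square$$

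## 6. The Spectral Gap of the Alignment Matrix.

We first pass from the affine functions $w_i$ back to $\Phi$.

LEMMA 6.1. *Let $\mathcal I$ have size at most $n$, with $N>r$, and let $\theta\ge1$. If $\|w_i-w_1\|_2^2\le\theta\,Q_{\mathcal I}(w)$ for all $i$ and $w$, then $\operatorname{gap}(\Phi)\ge1/(4rn^2\theta)$.*

*Proof.* Let $u$ be a unit vector orthogonal to $[e,T^T]$, and put $\mu=u^T\Phi u$. Take minimizers $w_i$ in (2.1), with residuals $\xi_{pi}=u_p-a_p^Tw_i$. Then

$$Q_{\mathcal I}(w)=\sum_{i<j}\ \sum_{p\in I_i\cap I_j}(\xi_{pi}-\xi_{pj})^2\le n\mu.$$

So $|u_p-a_p^Tw_1|\le\mu^{1/2}+(r\theta n\mu)^{1/2}$ for every $p$. Orthogonality gives

$$1\le\|u-[e,T^T]w_1\|_2^2\le4rn^2\theta\mu,$$

and the Courant–Fischer theorem completes the proof. □

### 6.1. Merging well aligned sections.

The proof of the main theorem is modeled on the coarsening procedure of [15, section 5.4]. That procedure merges sections whose intersection spans $\mathbb R^d$, and it stops if there are none. We merge two sections whenever the collection as a whole holds their affine functions close together.

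THEOREM 6.2. *Let $T$ be $\sigma$-spread, and let $\mathcal I=\mathcal I(T)$ be a collection of size at most $n$ chosen by a selection rule of complexity $H$. Let $0<\varepsilon<1$, and put $\eta=\varepsilon\sigma/(nH)$ and $\kappa=\kappa(\mathcal I)$. With probability at least $1-\varepsilon$, both of the following statements hold, where $C$ depends only on $d$.*

1) *If $\kappa\ge2d+2$, then $\operatorname{gap}(\Phi)\ge\eta^{Cn}$.*
2) *If $\kappa\ge2d+3$, then $\operatorname{gap}(\Phi)\ge\eta^{C\log n/\log\kappa}$.*

*Proof.* Put

$$\beta=\frac{120\,r^5n^9H}{\varepsilon\sigma^d},\qquad\Lambda=\beta^{6rK+4}.$$

Since $\eta\le1/2$, both numbers are at most $\eta^{-C}$.

*Step 1: the partitions.* Write $M=M_{\mathcal I}$ and $Q=Q_{\mathcal I}$, and define $Z_{ij}$ by $Z_{ij}^Tw=w_i-w_j$. For $0\le t\le n$, join sections $i$ and $j$ by an edge if

$$\Lambda^t\det M-\operatorname{tr}\big(Z_{ij}^T\operatorname{adj}(M)Z_{ij}\big)\ge0. \tag{6.1}$$

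Let $\Pi_t$ be the partition of the sections into the connected components of this graph, and let $q_t=|\Pi_t|$. Each $\Pi_t$ refines $\Pi_{t+1}$. When $M$ is invertible, (6.1) says that

$$R_{ij}:=\operatorname{tr}(Z_{ij}^TM^{-1}Z_{ij})\le\Lambda^t.$$

The number $R_{ij}$ plays the role of an effective resistance. If $\theta_{ij}$ is the least constant with $\|w_i-w_j\|_2^2\le\theta_{ij}Q(w)$ for all $w$, then $\theta_{ij}\le R_{ij}\le r\theta_{ij}$. Summing along a path gives

$$\|w_i-w_j\|_2^2\le n^2\Lambda^tQ(w)\qquad\text{if }i,j\text{ lie in one class of }\Pi_t. \tag{6.2}$$

For a set $A$ of sections, write $I_A=\bigcup_{i\in A}I_i$. For $t<n$ we define a family $\mathcal F_t=(F_A)_{A\in\Pi_t}$, with $F_A\subseteq I_A$, as follows. For each class $B\in\Pi_{t+1}$ and each $p\in I_B$, take the least $i\in B$ with $p\in I_i$, and put $p$ into $F_A$ for the class $A\in\Pi_t$ containing $i$. Thus the members $F_A$ with $A\subseteq B$ partition $I_B$. In particular, two members of $\mathcal F_t$ with a common point come from different classes of $\Pi_{t+1}$.

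*Step 2: the exceptional event.* We assign a list of polynomials to $T$. If $\mathcal I$ is rigid, include its list from Lemma 5.2. For each $t$ such that $\mathcal F_t$ contains a brace, include the list of Lemma 5.3 for the first such brace in a fixed order. The result has at most $5rn^2$ entries, of degree at most $2rn$. It depends only on $\mathcal I$ and on the signs in (6.1).

For each collection, (6.1) involves at most $n^3/2$ polynomials of degree at most $2rn$. On a line, those that do not vanish identically have at most $rn^4$ roots in total. Hence at most $H'=3rn^4H$ lists occur on a line parallel to a coordinate axis. By Lemma 5.1 and the choice of $\beta$, the list of $T$ is $\beta$-regular with probability at least $1-\varepsilon$. Fix such a $T$.

If $\kappa\ge2r$, then $\mathcal I$ is rigid by Corollary 4.2. Lemma 5.2 shows that $M$ is invertible, and Lemma 6.1 with $\theta=\beta^{3rn}$ proves 1). From now on assume that $\kappa\ge2r+1$.

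*Step 3: no $\mathcal F_t$ contains a brace.* Choose a representative $i(A)$ in each class $A\in\Pi_t$. Given $w$, put $\hat w_A=w_{i(A)}$. A point $p\in F_A\cap F_{A'}$ lies in $I_i\cap I_j$ for some $i\in A$ and $j\in A'$. By (6.2),

$$|a_p^T(\hat w_A-\hat w_{A'})|\le\big(1+2\sqrt r\,n\Lambda^{t/2}\big)\,Q(w)^{1/2}.$$

Summing over at most $n^3$ terms gives $Q_{\mathcal F_t}(\hat w)\le9rn^5\Lambda^tQ(w)$.

If $\mathcal F_t$ contained a brace, Lemma 5.3 would give two members $F_A,F_{A'}$ with a common point and

$$R_{i(A)\,i(A')}\le r\cdot\beta^{6rK+3}\cdot9rn^5\Lambda^t\le\Lambda^{t+1}.$$

Then $A$ and $A'$ would lie in one class of $\Pi_{t+1}$, contrary to the construction of $\mathcal F_t$.

*Step 4: the number of classes falls geometrically.* Suppose that $q_{t+1}\ge2$. If a class $A$ belongs to both $\Pi_t$ and $\Pi_{t+1}$, then $F_A=I_A$ has at least $\kappa\ge2r+1$ shared points in $\mathcal F_t$. By Step 3 and Theorem 4.4, the other classes of $\Pi_t$ number more than $q_t/(K+1)$. They also number at most $2(q_t-q_{t+1})$, since each is merged with at least one more. Hence

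$$q_{t+1}\le\Big(1-\frac1{2K+2}\Big)q_t. \tag{6.3}$$

Theorem 4.4 also shows that every nonempty subfamily of $\mathcal F_t$ has a member with at most $2r$ points shared in that subfamily. Removing this member lowers the excess by at most $2r$. Removing all members in turn, we get $\operatorname{ex}(\mathcal F_t)\le2rq_t$. On the other hand, $\mathcal F_t$ has the same excess as $(I_B)_{B\in\Pi_{t+1}}$, which is at least $\kappa q_{t+1}/2$. Hence

$$q_{t+1}\le\frac{4r}{\kappa}\,q_t. \tag{6.4}$$

Using (6.3) for $\kappa\le16r^2$ and (6.4) for larger $\kappa$, we obtain $q_{t+1}\le\kappa^{-c}q_t$.

Since $q_0\le n$, there is therefore a first $L\le n$ with $q_L=1$, and

$$L\le1+\frac{\log n}{c\log\kappa}.$$

By (6.2) and Lemma 6.1, $\operatorname{gap}(\Phi)\ge(4rn^4\Lambda^L)^{-1}\ge\Lambda^{-L-1}$. Since $\kappa\le n$, this proves 2). □

Theorem 6.2 with $H=1$ and $\varepsilon=1/4$, together with Example 1 and Theorem 3.2, establishes the table in section 1.

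### 6.2. Nearest neighbor sections.

In LTSA, the section $I_i$ consists of $i$ and the indices of the $m$ nearest neighbors of $x_i=\psi(\tau_i)$. We break ties by index. Let $\Gamma$ be the directed graph with arcs from each point to its neighbors. Recall that $\Gamma$ is *strongly $j$-connected* if it remains strongly connected after the deletion of any fewer than $j$ vertices.

For undirected graphs, Gortler, Gotsman, Liu and Thurston [3] proved that $(d+1)$-connectivity makes the neighborhoods generically affinely rigid. With one more unit of connectivity and at least $2d+2$ neighbors, we obtain a bound on the gap.

COROLLARY 6.3. *Let $\psi$ be a polynomial map of degree $D\ge1$, let $T$ be $\sigma$-spread, and let $2d+2\le m<N$. With probability at least $1-\varepsilon$, either $\Gamma$ is not strongly $(d+2)$-connected or*

$$\operatorname{gap}(\Phi)\ge\Big(\frac{\varepsilon\sigma}{DN}\Big)^{C\log N}.$$

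*Proof.* The sections are determined by the signs of at most $N^3/2$ differences of squared distances, each of degree at most $2D$ in $T$. The selection rule therefore has complexity at most $3DN^3$. It remains to show that $\kappa\ge2d+3$ when $\Gamma$ is strongly $(d+2)$-connected.

Split the sections into nonempty sets $A$ and $B$. If $I_A$ or $I_B$ contains every point, then $I_A\cap I_B$ contains a whole section, which has $m+1\ge2d+3$ points. Otherwise, deleting $I_A\cap B$ destroys all directed paths from $A$ to the nonempty set $B\setminus I_A$. So $|I_A\cap B|\ge d+2$, and likewise $|I_B\cap A|\ge d+2$. These two sets are disjoint and lie in $I_A\cap I_B$. □

### 6.3. Uniform samples.

The examples of section 3 use clustered points. If the sections may depend on the data, the same threshold appears for a uniform sample. This also shows that the factor $1/n$ in $\eta$ cannot be omitted from Theorem 6.2.

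PROPOSITION 6.4. *Let $n$ points be drawn independently and uniformly from $[0,1]^d$, and fix $\kappa\ge2d+2$. There is a selection rule of complexity $d+2$ which, with probability tending to one, gives a collection of size at most $n$ with overlap number $\kappa$ and*

$$\operatorname{gap}(\Phi)\le\begin{cases}\exp(-cn),&\kappa=2d+2,\\ n^{-c\log n/\log\kappa},&\kappa\ge2d+3.\end{cases}$$

*Proof.* Put $\rho=\min\{\sigma_0,1/3\}$ in the first case and $\rho=n^{-1/(2d)}$ in the second. Give color $\ell$ to the points in the cube of side $\rho$ at $v_\ell$. By Chebyshev's inequality, with probability tending to one every color occurs at least $n'=\lfloor n\rho^d/2\rfloor$ times.

On this event, build the largest instance of Example 2 or Example 3 of size at most $n'$ from the first points of each color. Add all unused points to the section of $o$. Off this event, use any fixed collection. The rule depends only on the colors, so moving one point produces at most $d+2$ collections.

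The added points do not change the overlap number. Nor do they affect the proof of Lemma 3.1, where the function at $o$ is zero. The bounds follow from (3.1) and (3.2) with $\rho$ in place of $\sigma$, since $J\ge cn$ in the first case and $L\ge c\log n/\log\kappa$ in the second. □

## 7. Concluding Remarks.

Uniqueness and stability of alignment have different overlap thresholds. With $2d+2$ points across every split, the global coordinates are almost surely determined, but recovering them may require a number of digits proportional to the size of the data set. With $2d+3$ points and a polynomially small perturbation, $O(\log^2n)$ digits suffice. No fixed overlap number makes the gap polynomial in $\sigma/n$.

Several questions remain. For a collection fixed in advance and a constant $\sigma$, we do not know whether $\kappa\ge2d+3$ gives a gap polynomial in $1/n$. Our bound in that case is $n^{-O(\log n)}$, and the matching example in Proposition 6.4 depends on the data. We have not optimized the dependence of the constants on $d$. Finally, we have treated only the exact alignment matrix. Errors in the local coordinates enter through the perturbation bounds of [15, section 4], and errors with a special structure, such as those caused by curvature, may be less harmful than the gap suggests.

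## REFERENCES

[1] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*, 35:855–881, 2006.

[2] S. Dewar, E. Liwski, S. Lundqvist and F. Mohammadi. Matroid liftability and Oxley–Wang derived matroids, with connections to scene analysis. arXiv:2610.01854, 2026.

[3] S. J. Gortler, C. Gotsman, L. Liu and D. P. Thurston. On affine rigidity. *J. Computational Geometry*, 4:160–181, 2013.

[4] T. Jordán and S. Tanigawa. Rigidity of random subgraphs and eigenvalues of stiffness matrices. *SIAM J. Discrete Mathematics*, 36:2367–2392, 2022.

[5] C. L. Kane and T. C. Lubensky. Topological boundary modes in isostatic lattices. *Nature Physics*, 10:39–45, 2014.

[6] A. Lew, E. Nevo, Y. Peled and O. E. Raz. Rigidity expander graphs. arXiv:2304.01306, 2023.

[7] C.-K. Li, R.-C. Li and Q. Ye. Eigenvalues of an alignment matrix in nonlinear manifold learning. *Communications in Mathematical Sciences*, 5:313–329, 2007.

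[8] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Mathematical Society*, 36:445–450, 1961.

[9] Y. Peled. On the $d$-rigidity phase transition in random graphs. arXiv:2605.25711, 2026.

[10] S. Roweis and L. Saul. Nonlinear dimensionality reduction by locally linear embedding. *Science*, 290:2323–2326, 2000.

[11] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51:385–463, 2004.

[12] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Mathematical Society*, 36:221–230, 1961.

[13] W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry*, 4:75–95, 1989.

[14] Q. Ye and W. Zhi. Eigenvalue bounds for an alignment matrix in manifold learning. *Linear Algebra and its Applications*, 436:2944–2962, 2012.

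[15] H. Zha and Z. Zhang. Spectral properties of the alignment matrices in manifold learning. *SIAM Review*, 51:545–566, 2009.

[16] Z. Zhang and H. Zha. Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM J. Scientific Computing*, 26:313–338, 2004.
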